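\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.45cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\B}[1]{\mathbb{B}^n_{#1,\beta}}
\newcommand{\D}[1]{\mathbb{D}^n_{#1,\beta}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\med}{\mathrm{med}}
\newcommand{\Van}{\mathrm{Van}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bfseries Intersecting the Hilbert--Schmidt and operator balls\\ with all critical Schatten balls at once}
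\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Dilate the Schatten $q$-ball of self-adjoint $n\times n$ matrices until it contains exactly half of the volume of the Schatten $p$-ball. We ask which fraction of the $p$-ball lies in all of these bodies, $1\le q\le\infty$, at once. For $p=2$ and real, complex or quaternionic entries the answer is $n^{-5/8+o(1)}$, and it becomes $n^{-1/8+o(1)}$ if only $q\ge2$ is used. For $p=\infty$ and real or complex entries it is $n^{-3/8+o(1)}$. For the cube cut by classical $\ell_q^n$-balls it is $n^{-3/16+o(1)}$. All four exponents involve the persistence exponent $3/16$ known from random polynomials without real zeros.
\end{abstract}

\section{Introduction}

In high dimensions, the part of one unit ball covered by a dilate of another often jumps from almost nothing to almost everything at a critical dilation. To describe the known results, let $H_n(\mathbb F_\beta)$ be the space of real ($\beta=1$), complex ($\beta=2$) or quaternionic ($\beta=4$) self-adjoint $n\times n$ matrices. We use the label $\beta=0$ for real diagonal matrices. In all four cases the real dimension is
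\[
d=d_n=n+\beta n(n-1)/2 .
\]
For $1\le p\le\infty$ let $\B p$ consist of the matrices whose eigenvalue vector has $\ell_p$-norm at most one, and put $\D p=\vol(\B p)^{-1/d}\B p$. Thus $\B p$ is the classical $\ell_p^n$-ball for $\beta=0$ and the Schatten $p$-ball otherwise.

For classical balls and $q<\infty$, $q\neq p$, Schechtman and Schmuckenschl\"ager \cite{SS91} located the jump of $\vol(\D p\cap t\D q)$. Schmuckenschl\"ager \cite{Sch98,Sch01} showed that the limit at the jump is $1/2$, and a multivariate central limit theorem covering finitely many $q$ is given in \cite{KPT19}. For matrices the jump was located in \cite[Theorem 5.1]{KPT20}.

\begin{proposition}[Kabluchko/Prochno/Th\"ale]\label{pro:KPT}
Let $\beta\in\{1,2,4\}$, let $1\le p,q<\infty$ be distinct and put $t_{p,q}=e^{\frac1{2p}-\frac1{2q}}\big(\frac{2p}{p+q}\big)^{1/q}$. Then $\vol(\D p\cap t\D q)$ tends to $0$ if $t<t_{p,q}$ and to $1$ if $t>t_{p,q}$.
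\end{proposition}

Sonnleitner and Th\"ale \cite{ST25} took up the critical case. For $(p,q,\beta)=(2,\infty,2)$ they found the threshold $e^{1/4}=\lim_{q\to\infty}t_{2,q}$ and the critical limit $F_2(0)^2$, where $F_2$ is the Tracy--Widom distribution function. Since then, finer volume expansions have been obtained in \cite{DMP25,Son25}, a central limit theorem for the underlying ensembles in \cite{DMP25}, and exponential rates on both sides of the threshold in \cite{WZ26}.

These results concern one test body, or finitely many. However, the critical balls form a continuous family that joins the Gaussian regime of finite $q$ to the extremal regime $q=\infty$. \emph{How much of $\D p$ lies in all of them?} We have not found this question in the literature, even for classical balls.

To make it precise we use the critical dilation in dimension $n$. The function $t\mapsto\vol(\D p\cap t\D q)$ is continuous, and strictly increasing until it reaches $1$. So there is a unique $t^{(n)}_{p,q,\beta}$ with
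\[
\vol\big(\D p\cap t^{(n)}_{p,q,\beta}\D q\big)=\tfrac12 .
\]
In the setting of Proposition~\ref{pro:KPT} these numbers converge to $t_{p,q}$. For $I\subset[1,\infty]$ define
\[
V^n_{p,\beta}(I):=\vol\Big(\D p\cap\bigcap_{q\in I}t^{(n)}_{p,q,\beta}\,\D q\Big).
\]
We first consider the cube and the unit ball of the operator norm.

\begin{theorem}\label{thm:inf}
As $n\to\infty$,
\[
V^n_{\infty,\beta}([1,\infty])=
\begin{cases}
n^{-3/16+o(1)}&\colon\beta=0\\
n^{-3/8+o(1)}&\colon\beta\in\{1,2\}.
\end{cases}
\]
For $\beta=4$ the upper bound $V^n_{\infty,4}([1,\infty])\le n^{-3/8+o(1)}$ holds.
\end{theorem}

Both rates equal $d_n^{-3/16+o(1)}$. Our main result concerns the Hilbert--Schmidt ball, which behaves differently.

\begin{theorem}\label{thm:two}
Let $\beta\in\{1,2,4\}$. As $n\to\infty$,
\[
V^n_{2,\beta}([2,\infty])=n^{-1/8+o(1)}\qquad\text{and}\qquad V^n_{2,\beta}([1,\infty])=n^{-5/8+o(1)}.
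\]
\end{theorem}

\begin{remark}
The proofs explain the exponents as follows. As a function of $\log q$, the fluctuation of $\operatorname{tr}|A|^q$ is close to the stationary Gaussian process that governs the real zeros of Kac polynomials \cite{DPSZ02}. This process stays negative for a time $T$ with probability $e^{-3T/16+o(T)}$, see \cite{PS18,FTZ22}. The approximation ends when $1/q$ reaches the spacing of the extreme eigenvalues. That spacing is $n^{-1}$ for the cube, $n^{-2}$ for the operator ball and $n^{-2/3}$ for the Hilbert--Schmidt ball, which gives $3/16$, $3/8$ and $1/8$. If $q$ may lie on both sides of $p=2$, the constraints near $q=2$ pull in opposite directions. They confine the derivative in $q$ of the norm to a narrow window, at a further cost of $n^{-1/2+o(1)}$.
\end{remark}

\begin{remark}
Splitting the parameter range into a long Gaussian middle part and two ends is the strategy of Dembo, Poonen, Shao and Zeitouni \cite{DPSZ02}. A link between persistence and a volume defined by many spectral inequalities was suggested, for majorization of quantum states, in \cite{CFFG20}. Central limit theorems for traces of fixed or growing powers are classical \cite{Joh98,SiSo98}, but they do not control events of polynomially small probability that involve all scales at once. For this we read the loop equations as a Stein identity, as in \cite{LLW19}, and use a Gaussian interpolation of the kind found in \cite{NPV14} with a multiplicative error bound. The changes of variables we use go back to \cite{Joh98}.
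\end{remark}

The restriction $\beta\ne4$ in Theorem~\ref{thm:inf} enters only through the correlation inequality of Lemma~\ref{lem:corr}. We do not treat classical balls with $p<\infty$ or Schatten balls with $p\notin\{2,\infty\}$. For the latter, edge universality suggests the following.

\begin{conjecture}
For $1<p<\infty$ and $\beta\in\{1,2,4\}$ one has $V^n_{p,\beta}([p,\infty])=n^{-1/8+o(1)}$ and $V^n_{p,\beta}([1,\infty])=n^{-5/8+o(1)}$.
\end{conjecture}

Section~\ref{sec:frame} contains a persistence estimate for approximately Gaussian processes, and Section~\ref{sec:ens} applies it to power sums of eigenvalues. Theorems~\ref{thm:inf} and~\ref{thm:two} are proved in Sections~\ref{sec:inf} and~\ref{sec:two}. Throughout, $n$ is sufficiently large, $c,C,C_k$ are positive constants independent of $n$ that may change from line to line, and $\|\cdot\|_{L^k}=(\IE|\cdot|^k)^{1/k}$.

\section{A general framework}\label{sec:frame}

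Let $Z$ be the centred stationary Gaussian process with covariance $\varrho(s-t)=1/\cosh\frac{s-t}2$. It has smooth paths. For $a\in\IR$ put
\[
\theta(a):=-\lim_{T\to\infty}\frac1T\log\IP[Z\le a\text{ on }[0,T]].
\]
The probability is supermultiplicative in $T$ by Slepian's lemma and positive for small $T$, so the limit exists and is finite. Since Gaussian measures are log-concave, $\theta$ is convex and hence continuous.

By \cite[Sections 1 and 3.1]{FTZ22}, a power series with independent standard Gaussian coefficients has no zero in $[-1+2\eps,1-2\eps]$ with probability asymptotic to $C\eps^{3/8}$ as $\eps\to0$. Under $x=\tanh(s/2)$ the normalized series becomes $Z$, and the interval gets length $2\log(1/\eps)+o(1)$. Therefore
\begin{equation}\label{eq:theta}
\lim_{a\to0}\theta(a)=\theta(0)=\tfrac3{16}.
\end{equation}

Now let $T=T_n\to\infty$, fix $s_0\ge 0$, and let $Y=Y_n$ be processes on $[s_0,T]$ with $C^1$ paths. Put $e(s)=\exp(-\frac12\min\{s,T-s\})$. We make two assumptions, with constants independent of $s$ and $t$.
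\begin{itemize}
\item[(A1)] $\|Y(s)\|_{L^2}+\|Y'(s)\|_{L^2}\le C$.
\item[(A2)] There are random variables $R(s)$ and $\Gamma(s,t)$ such that, for every $k$,
\[
\|R(s)\|_{L^k}\le C_ke(s),\qquad\|\Gamma(s,t)-\varrho(s-t)\|_{L^k}\le C_k(e(s)+e(t)),
\]
and such that for all $\mathbf Y=(Y(t_1),\dots,Y(t_m))$ and $\phi\in C_b^1(\IR^m)$,
\[
\IE[(Y(s)+R(s))\phi(\mathbf Y)]=\sum_{j=1}^m\IE[\Gamma(s,t_j)\partial_j\phi(\mathbf Y)].
\]
\end{itemize}

\begin{lemma}\label{lem:frame}
Assume {\rm(A1)} and {\rm(A2)}.
\begin{itemize}
\item[\rm(a)] If $s_n\to\infty$ and $T-s_n\to\infty$, then $Y(s_n+\cdot)\to Z$ in distribution in $C[0,\ell]$ for every $\ell>0$.
\item[\rm(b)] For $0<\eps<1/2$ and $\eta>0$,
\[
\IP\big[Y\le\eta\text{ on }[\eps T,(1-\eps)T]\big]\le\exp\big(-(1-2\eps)\theta(4\eta)T+o(T)\big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mathbf Z=(Z(t_j))_{j\le m}$ be independent of everything else, and put $\mathbf W_u=\mathbf Y\sin u+\mathbf Z\cos u$ for $0\le u\le\pi/2$. For $\phi\in C_b^2$, (A2) and Gaussian integration by parts give
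\begin{equation}\label{eq:interp}
\begin{split}
\frac{\dd}{\dd u}\IE\phi(\mathbf W_u)={}&\sin u\cos u\sum_{i,j}\IE\big[(\Gamma(t_i,t_j)-\varrho(t_i-t_j))\partial_{ij}\phi(\mathbf W_u)\big]\\
&-\cos u\sum_i\IE[R(t_i)\partial_i\phi(\mathbf W_u)].
\end{split}
\end{equation}
In the setting of (a) the right-hand side tends to zero for fixed $m$ and $\phi$, so the finite-dimensional distributions converge. Tightness follows from (A1) and Kolmogorov's criterion.

For (b) take $m=\lceil e^{\eps T/8}\rceil$ equally spaced points in $[\eps T,(1-\eps)T]$ and
\[
\phi(y)=\prod_{j=1}^m\big(1+e^{T^2(y_j-2\eta)}\big)^{-1}.
\]
Then $0<\phi\le1$, $|\partial_i\phi|\le T^2\phi$ and $|\partial_{ij}\phi|\le T^4\phi$. Hence \eqref{eq:interp} is at most $\IE[\mathcal E\phi(\mathbf W_u)]$, where
\[
\mathcal E=T^4\sum_{i,j}|\Gamma(t_i,t_j)-\varrho(t_i-t_j)|+T^2\sum_i|R(t_i)|,\qquad\|\mathcal E\|_{L^k}\le C_kT^4e^{-\eps T/4}.
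\]
Since $\mathcal E\phi\le\phi+\mathcal E^k$, Gronwall's lemma yields $\IE\phi(\mathbf Y)\le e^{\pi/2}(\IE\phi(\mathbf Z)+\IE\mathcal E^k)$. We have $\phi(y)\ge1/2$ if all $y_j\le\eta$, and $\phi(y)\le e^{-\eta T^2}$ if some $y_j>3\eta$. So the probability in (b) is at most
\[
C\Big(\IP\big[Z\le4\eta\text{ on }[\eps T,(1-\eps)T]\big]+\IP\big[\sup\nolimits_{[0,T]}|Z'|>\eta m/(2T)\big]+e^{-\eta T^2}+\IE\mathcal E^k\Big).
\]
The second and third terms decay faster than exponentially in $T$. The fourth is negligible once $k$ is large.
\end{proof}

\section{Power sums in three ensembles}\label{sec:ens}

Let $X\in\IR^n$ have density proportional to $\prod_{i<j}|x_i-x_j|^\beta$ times the weight in the table below. There $\mu$ is a probability measure on $[-1,1]$, $m_q=\int|x|^q\dd\mu$, and
\[
\alpha_q=\frac1\pi\int_0^\pi|\cos t|^q\,\dd t=\sqrt{2/(\pi q)}\,(1+O(1/q)).
\]
\begin{center}
\begin{tabular}{c|c|c|c|c|c|c|c}
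case&$\beta$&weight&$\mu$&$m_q$&$\gamma$&$N$&$\sigma_q^2$\\\hline
(U)&$0$&$\mathbf 1\{\|x\|_\infty\le1\}$&uniform&$1/(q+1)$&$1$&$n$&$n/(2q)$\\
(J)&$1,2,4$&$\mathbf 1\{\|x\|_\infty\le1\}$&arcsine&$\alpha_q$&$1/2$&$n^2$&$1/(\pi\beta)$\\
(H)&$1,2,4$&$\exp(-\beta n\|x\|_2^2)$&semicircle&$2\alpha_q/(q+2)$&$3/2$&$n^{2/3}$&$1/(\pi\beta)$
\end{tabular}
\end{center}
In each case $nm_q\sim c(N/q)^\gamma$ as $q\to\infty$. By Weyl's integration formula, $X$ is the eigenvalue vector of a uniform point of $\B\infty$ in (U) and (J). In (H) it is the eigenvalue vector of a matrix whose $d$ orthonormal coordinates are independent centred Gaussians of variance $1/(2\beta n)$. In that case, by \cite[Theorem 1]{LR10},
\begin{equation}\label{eq:LR}
\IP[\|X\|_\infty>1+u]\le Ce^{-cnu^{3/2}},\qquad0<u\le1.
\end{equation}
For $x\in\IR^n$ we write
\[
S_q(x)=\sum_i|x_i|^q\qquad\text{and}\qquad L_x(f)=\sum_if(x_i)-n\int f\,\dd\mu,
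\]
and we omit $x$ when $x=X$.

Call $\psi$ \emph{admissible} if it is Lipschitz and piecewise $C^1$, on $\IR$ in (H) and on $[-1,1]$ otherwise, and if $\psi(\pm1)=0$ in (U) and (J). Put $\psi_{ij}=\frac{\psi(x_i)-\psi(x_j)}{x_i-x_j}$, let $\mathbf 1_H$ be $1$ in (H) and $0$ otherwise, and define
\begin{align*}
\cA\psi&=2\beta n\mathbf 1_H\sum_ix_i\psi(x_i)-\sum_i\psi'(x_i)-\beta\sum_{i<j}\psi_{ij},\\
\cB\psi&=\beta n\mathbf 1_H\sum_i\psi(x_i)^2+\sum_i\psi'(x_i)^2+\beta\sum_{i<j}\psi_{ij}^2 .
\end{align*}
Integration by parts gives the loop equation
\begin{equation}\label{eq:loop}
\IE[F(X)\,\cA\psi]=\IE\sum_i\psi(X_i)\partial_iF(X),\qquad F\in C_b^1.
\end{equation}

\begin{lemma}\label{lem:transport}
Let $\psi$ be real and admissible with $|\psi'|\le1/2$, and let $\Phi(x)=(x_i-\psi(x_i))_{i\le n}$. There is a function $\Lambda$ with $|\Lambda+\cA\psi|\le\cB\psi$ such that $\IP[X\in\Phi(E)]=\IE[e^{-\Lambda(X)}\mathbf 1_E(X)]$ for all Borel sets $E$. If $\IP[X\in E]\ge1/2$, then
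\[
\IP[X\in\Phi(E)]\ge\tfrac12\exp(-2\,\IE\cB\psi-2).
\]
\end{lemma}

\begin{proof}
The first claim is a change of variables together with $|\log(1-u)+u|\le u^2$ for $|u|\le1/2$. We have $\IE\cA\psi=0$ by \eqref{eq:loop}, and $\IE\Lambda_-\le\IE e^{-\Lambda}=1$. Hence $\IE\Lambda_+\le\IE\cB\psi+1$. Now apply Jensen's inequality conditionally on $X\in E$.
\end{proof}

Next we need a local law. Write $y=\operatorname{Im}z$, let $b=b(z)=\sqrt{z^2-1}$ be the branch off $[-1,1]$ with $b\sim z$ at infinity, and put
\[
G(z)=\sum_i\frac1{z-X_i},\qquad\Delta(z)=G(z)-n\int\frac{\mu(\dd x)}{z-x}.
\]
The integral equals $1/b$ in (J) and $2(z-b)$ in (H). Note that $|b|\ge\max\{|y|,|y|^{1/2}\}$.

\begin{lemma}\label{lem:local}
In {\rm(J)} and {\rm(H)} there is $\delta_0\in(0,1/4]$ such that $\|\Delta(z)\|_{L^k}\le C_k/|y|$ for every $k$, whenever $|\operatorname{Re}z|\le1+2\delta_0$ and $0<|y|\le2\delta_0$.
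\end{lemma}

\begin{proof}
For (H) this is the optimal local law of Bourgade, Mody and Pain \cite{BMP22}. It is stated in this form in \cite[Theorem 1.5]{DMP25}, with $p=2$ there. For (J) we adapt the moment argument of \cite{BMP22}. Put $w=bG$, $P=w^2-n^2$, $a=|b/y|\ge1$ and
\[
\psi(x)=\frac{1-x^2}{z-x}=-\frac{b^2}{z-x}+z+x .
\]
Then
\begin{equation}\label{eq:loopJ}
\cA\psi=\tfrac\beta2P-(1-\tfrac\beta2)(b^2G'+n).
\end{equation}
We have $\sum_i|z-X_i|^{-2}\le|G/y|$ and $|\psi|\le5|b|^2/|y|$ on $[-1,1]$. Therefore $|b^2G'|\le a|w|$ and $\sum_i|\psi(X_i)\partial_iP|\le10a^2|w|^2$. Equation \eqref{eq:loop} with $F=P^{k-1}\bar P^k$ gives
\[
\IE|P|^{2k}\le C_k\IE\big[|P|^{2k-1}(a|w|+n)+|P|^{2k-2}a^2|w|^2\big].
\]
Since $|w|\le n+|P|^{1/2}$, H\"older's inequality yields $\|P\|_{L^{2k}}\le C_k(an+a^2)$.

With $\zeta=z-b$, which satisfies $|\zeta|<1$, the number $b/(z-\cos t)$ is the average of the two numbers $(1+\zeta e^{\pm\ii t})/(1-\zeta e^{\pm\ii t})$. Thus $\operatorname{Re}w\ge0$, and so $|w-n|\le\min\{|P|/n,|P|^{1/2}\}$. Using the first bound if $a\le n$ and the second otherwise, we get $\|w-n\|_{L^{2k}}\le C_ka$. Finally, $\Delta=(w-n)/b$.
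\end{proof}

On $\cR=\{|\operatorname{Re}z|\le1+\delta_0,\ 0<|y|\le\delta_0\}$ it follows that
\begin{equation}\label{eq:divdiff}
\|\Delta'(z)\|_{L^k}\le\frac{C_k}{y^2},\qquad\Big\|\frac{\Delta(z)-\Delta(z')}{z-z'}\Big\|_{L^k}\le\frac{C_k}{|yy'|}.
\end{equation}
The first bound is Cauchy's estimate. The second follows from the first if $|z-z'|\le\frac12\max\{|y|,|y'|\}$, and from Lemma~\ref{lem:local} otherwise.

Fix a smooth $\chi\colon\IR\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $\delta_0=1/4$ in (U). For $q\ge q_0:=3/\delta_0$ define
\[
f_q(x)=|x|^q\chi(q(|x|-1)),\qquad M_q=\IE\sum_if_q(X_i),\qquad Y(\log q)=\frac{\sum_if_q(X_i)-M_q}{\sigma_q}.
\]

\begin{lemma}\label{lem:verify}
In all three cases $\|L(f_q)\|_{L^2}\le C\sigma_q$, and $Y$ satisfies {\rm(A1)} and {\rm(A2)} with $T=\log N$.
\end{lemma}

\begin{proof}
Write $q=e^s$ and $r=e^t$, so that $\varrho(s-t)=2\sqrt{qr}/(q+r)$.

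\emph{Case} (U). The first claim and (A1) are variance computations for independent summands. For $\psi(x)=x(1-|x|^q)/(q+1)$ we have $\cA\psi=L(f_q)$. So \eqref{eq:loop} gives the identity in (A2) with $R=0$ and
\[
\Gamma(s,t)=\frac{2\sqrt{qr}}n\sum_i\frac r{q+1}|X_i|^r(1-|X_i|^q).
\]
Its mean is $2(qr)^{3/2}/((q+1)(r+1)(q+r+1))=\varrho(s-t)+O(1/q+1/r)$. The $i$-th summand lies in $[0,|X_i|^{r/2}]$. As $r\le n$, Rosenthal's inequality gives $\|\Gamma-\IE\Gamma\|_{L^k}\le C_k\sqrt{q/n}$.

\emph{Cases} (J) \emph{and} (H). Let $f$ be one of $f_q$, $q\partial_qf_q$, $f_q'/q$ and $(1-x^2)f_q'$. Then $f$ vanishes for $|x|\ge1+2/q$, and $|f^{(j)}(x)|\le Cq^je^{-q||x|-1|/4}$ for $j\le3$. Put
\[
\tilde f(x+\ii y)=\big(f(x)+\ii yf'(x)-\tfrac12y^2f''(x)\big)\chi(q|y|),
\]
and let $\nu_f$ be the complex measure on $\cR$ with density $-\pi^{-1}\bar\partial\tilde f$. The Helffer--Sj\"ostrand formula reads $f(x)=\int(z-x)^{-1}\nu_f(\dd z)$. We have
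\[
|\bar\partial\tilde f|\le Cq^3y^2e^{-q||x|-1|/4}\mathbf 1\{|y|\le2/q\},\qquad|y|\le|b|^2\le C(||x|-1|+|y|),
\]
and therefore
\begin{equation}\label{eq:HS}
\int|b|^j|y|^{-a}\,\dd|\nu_f|\le Cq^{a-1-j/2},\qquad j\in\{-1,0,1\},\ 0\le a\le2.
\end{equation}
Since $L(f)=\int\Delta\,\dd\nu_f$, Lemma~\ref{lem:local} gives $\|L(f)\|_{L^k}\le C_k$. This proves the first claim and (A1).

Let $\omega(x)=1-x^2$ in (J) and $\omega(x)=1/2$ in (H). In both cases $\omega\,\dd\mu=\pi^{-1}\sqrt{1-x^2}\,\dd x$. For $\psi_z(x)=\omega(x)/(\beta nb(z)(z-x))$ we have
\[
\cA\psi_z=\Delta+\frac{\omega(z)}{\beta nb}\Big(\big(1-\tfrac\beta2\big)\Delta'-\tfrac\beta2\Delta^2\Big)+c(z),
\]
with a deterministic $c(z)=O(1/|y|)$. In (J) this follows from \eqref{eq:loopJ}. In (H) it follows from
\[
\cA\frac1{z-\cdot}=-\tfrac\beta2(G^2-4nzG+4n^2)+(1-\tfrac\beta2)G'.
\]
The function $\Psi=\int\psi_z\,\nu_{f_q}(\dd z)$ is admissible by \eqref{eq:HS}, and real by conjugation symmetry. Since $\IE\cA\Psi=0$, we obtain $\cA\Psi=\sigma_q(Y(s)+R(s))$, where $\sigma_qR(s)$ is the centred integral of the middle term. By Lemma~\ref{lem:local}, \eqref{eq:divdiff} and \eqref{eq:HS},
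\[
\|R(s)\|_{L^k}\le C_kq^\gamma/n=C_k(q/N)^\gamma .
\]
Equation \eqref{eq:loop} now gives the identity in (A2) with
\[
\sigma_q\sigma_r\Gamma(s,t)=\sum_i\Psi(X_i)f_r'(X_i)=L(\Psi f_r')+n\int\Psi f_r'\,\dd\mu .
\]
The random part is
\[
L(\Psi f_r')=\frac1{\beta n}\iint\frac{\Delta(z')-\Delta(z)}{b(z)(z-z')}\,\nu_{f_q}(\dd z)\,\nu_{\omega f_r'}(\dd z').
\]
By \eqref{eq:divdiff} and \eqref{eq:HS} its $L^k$-norm is at most $C_kq^{1/2}/n$ in (J) and $C_kq^{1/2}r/n$ in (H). Both are at most $C_k(\max\{q,r\}/N)^\gamma$.

For the deterministic part, expand $|x|^q=\frac12a_0(q)+\sum_{j\ge1}a_j(q)\mathsf T_j(x)$ on $[-1,1]$ in Chebyshev polynomials. The classical identities
\[
\frac1b\int_{-1}^1\frac{\mathsf T_j'(x)\sqrt{1-x^2}}{z-x}\,\dd x=\frac{\pi j(z-b)^j}b=j\int_{-1}^1\frac{\mathsf T_j(x)\,\dd x}{(z-x)\sqrt{1-x^2}}
\]
show that $n\int\Psi f_r'\,\dd\mu=\frac1{2\beta}\sum_jja_j(q)a_j(r)$. The odd coefficients vanish, $a_0(q)=2\alpha_q$, and $(q+j+2)a_{j+2}(q)=(q-j)a_j(q)$. Hence $u_j=(q+j)(r+j)a_j(q)a_j(r)$ satisfies $u_j-u_{j+2}=2j(q+r)a_j(q)a_j(r)$, and $u_j\to0$. The sum telescopes, and we get
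\[
n\int\Psi f_r'\,\dd\mu=\frac{qr\,\alpha_q\alpha_r}{\beta(q+r)}=\frac{\varrho(s-t)}{\pi\beta}+O\Big(\frac1q+\frac1r\Big).
\]
As $\gamma\ge1/2$, all errors have the size required in (A2).
\end{proof}

We have $S_q\ge\sum_if_q(X_i)$, with equality if $\|X\|_\infty\le1+1/q$. So Lemmas~\ref{lem:frame}(a) and~\ref{lem:verify}, together with \eqref{eq:LR}, have the following consequence, also along subsequences of $n$. If $q=q_n\to\infty$ and $q/N\to0$, then
\begin{equation}\label{eq:CLT}
M_q\sim nm_q,\quad\sigma_q=o(M_q),\quad\Big(\frac{S_{qe^s}-M_{qe^s}}{\sigma_{qe^s}}\Big)_{0\le s\le\ell}\to Z\ \text{ in distribution.}
\end{equation}

The next two lemmas deal with the ranges of $q$ not covered by \eqref{eq:CLT}. Let $H^2$ be the $L^2$-Sobolev space of order two on $[-1-\delta_0,1+\delta_0]$, extend the functions in $H^2_0$ by zero, and put
\[
\Xi(x)=1+\sup\{|L_x(f)|\colon f\in H_0^2,\ \|f\|_{H^2}\le1\}.
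\]
This function is symmetric and $C\sqrt n$-Lipschitz on $\IR^n$. Multiplying by a cut-off shows that
\begin{equation}\label{eq:Xi}
|L_x(f)|\le C\|f\|_{H^2}\,\Xi(x)\qquad\text{if }f\in H^2\text{ and }\|x\|_\infty\le1+\delta_0/2.
\end{equation}

\begin{lemma}\label{lem:low}
In {\rm(J)} and {\rm(H)} we have $\IE\,\Xi\le C$, and in {\rm(H)} also $\IP[\Xi\ge u]\le Ce^{-cu^2}$ for $u\ge0$. In all three cases $\frac{\sqrt d}n\sup_{1\le q\le Q}|S_q-nm_q|$ is tight for each fixed $Q$.
\end{lemma}

\begin{proof}
For $f$ as in the definition of $\Xi$, the extension $\tilde f=(f+\ii yf')\chi(2|y|/\delta_0)$ satisfies $|\bar\partial\tilde f|\le C|y|(1+|f''|)$. By the Cauchy--Schwarz inequality, $\Xi\le1+C(\int_{\cR}y^2|\Delta|^2)^{1/2}$, and Lemma~\ref{lem:local} bounds the mean. The tail bound follows from Gaussian concentration and the Hoffman--Wielandt inequality.

In (U) the last quantity is bounded by the Kolmogorov--Smirnov statistic of the $|X_i|$. In (J) and (H) we use
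\[
x_+^q=\frac1{2\pi\ii}\oint_{|z-1|=1}\frac{z^q}{z-x}\,\dd z,\qquad|x|<2.
\]
On the arc $|z|\le\delta_0$ we have $|z^q|\le|z|\le2|y|$. So this arc contributes at most $\int|y\Delta(z)|\,|\dd z|$ to $L(x_+^q)$, and this has bounded mean. The rest of the circle defines a function of $x$ whose $H^2$-norm is bounded for $q\le Q$, and \eqref{eq:Xi} and \eqref{eq:LR} apply. The function $x_-^q$ is treated in the same way.
\end{proof}

\begin{lemma}\label{lem:high}
In all three cases, $\liminf_{n\to\infty}\IP[\|X\|_\infty\le e^{-K/N}]>0$ for every $K>0$.
\end{lemma}

\begin{proof}
In (U) and (J) the probability is $e^{-Kd/N}\ge e^{-2K}$. In (H) put $v=4K/N$. By \eqref{eq:LR} we may assume that $K$ is so large that $E=\{\|x\|_\infty\le1+v/2\}$ has probability at least $1/2$. Take
\[
\psi(x)=\tfrac12\operatorname{sgn}(x)\,(2v-||x|-1|)_+ .
\]
Then $\Phi(E)=\{\|x\|_\infty\le1-K/N\}$. Let $\mathcal N_u=\#\{i\colon||X_i|-1|\le u\}$. For $u\le1/q_0$ we have $\mathcal N_u\le4\sum_if_{1/u}(X_i)$, and always $\mathcal N_u\le n$. So Lemma~\ref{lem:verify} gives $\|\mathcal N_u\|_{L^2}\le C(1+nu^{3/2})$ for all $u>0$. Sorting the coordinates dyadically by their distance to $\{\pm1\}$, we find
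\[
\cB\psi\le C\mathcal N_{2v}\Big(nv^2+\sum_{j\ge2}4^{-j}\mathcal N_{2^jv}\Big).
\]
Since $nv^{3/2}$ is constant and $2^{3/2}<4$, the mean of this is bounded in $n$. Lemma~\ref{lem:transport} completes the proof.
\end{proof}

A \emph{barrier event} is an event of the form $\{\|X\|_q\le\rho(q)\text{ for all }q\in I\}$ with $I\subset[1,\infty]$ and deterministic $\rho$. Intersections of barrier events are barrier events.

\begin{lemma}\label{lem:corr}
Exclude case {\rm(J)} with $\beta=4$. Then any two barrier events $E,E'$ satisfy $\IP[E\cap E']\ge\IP[E]\,\IP[E']$.
\end{lemma}

\begin{proof}
In (H), barrier events correspond to closed symmetric convex sets of matrices, and the claim is Royen's Gaussian correlation inequality \cite{Roy14}. In the other cases we use that barrier events are decreasing in $|X_1|,\dots,|X_n|$. In (U) the claim is then Harris' inequality.

For (J) we use the FKG inequality \cite{KR80}: decreasing events are positively correlated under any density with $f(s\vee s')f(s\wedge s')\ge f(s)f(s')$. This condition is preserved by products. It holds for functions of one variable, and for $\mathbf 1\{s_i<s_j\}$ and $(s_j^2-s_i^2)_+$ on $[0,1]^n$. We combine it with the decompositions of singular values from \cite{BL15,EL15}, which we recall. Write $\Van$ for the Vandermonde determinant, let $0<s_1<\dots<s_n$, and let $\epsilon$ range over $\{\pm1\}^n$.

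We have $|\Van(\epsilon s)|=\det[\epsilon_j^{j+k}s_j^{k-1}]_{j,k}$. Summing over $\epsilon$ removes the entries with $j+k$ odd, so
\[
\sum_\epsilon|\Van(\epsilon s)|=2^n\,\Van(s_1^2,s_3^2,\dots)\,\Van(s_2^2,s_4^2,\dots)\prod_{j\text{ even}}s_j .
\]
This settles $\beta=1$. Laplace expansion along the odd powers gives
\[
\sum_\epsilon\Van(\epsilon s)^2=2^n\sum_{|I|=\lfloor n/2\rfloor}\Van\big((s_i^2)_{i\in I}\big)^2\,\Van\big((s_i^2)_{i\notin I}\big)^2\prod_{i\in I}s_i^2 .
\]
So for $\beta=2$ the set $\{|X_i|\}$ is distributed as the union of two independent families. Each of them, when ordered, has a density that satisfies the FKG condition.
\end{proof}

We can now prove the estimate behind both theorems. For $\eps,\eta>0$ put
\[
\cP_{\eps,\eta}=\{x\in\IR^n\colon S_q(x)\le M_q+\eta\sigma_q\text{ for all }q\in[N^\eps,N^{1-\eps}]\}.
\]

\begin{proposition}\label{pro:key}
Let $\delta>0$.
\begin{itemize}
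\item[\rm(a)] There are $\eps\in(0,1/2)$ and $\eta>0$ such that $\IP[X\in\cP_{\eps,2\eta}]\le N^{-3/16+\delta}$.
\item[\rm(b)] Exclude case {\rm(J)} with $\beta=4$. There are constants $Q\ge3$, $\kappa\in(0,1/4]$ and functions $\rho=\rho_n\colon[Q,\infty]\to(0,\infty)$ with $\rho(\infty)\le1$ such that
\[
\sup_{q\in[Q,\infty]}\IP[\|X\|_q\le\rho(q)]\le\tfrac12-\kappa,\qquad\IP\big[\|X\|_q\le\rho(q)\text{ for all }q\in[Q,\infty]\big]\ge N^{-3/16-\delta}.
\]
\end{itemize}
\end{proposition}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:frame}(b), \eqref{eq:theta} and $S_q\ge\sum_if_q(X_i)$.

For (b), use \eqref{eq:theta} to choose $\eta,\ell>0$ with $\IP[Z\le-2\eta\text{ on }[0,\ell]]>e^{-(3/16+\delta/2)\ell}$. Put $\kappa=\frac12\IP[-\eta<Z(0)<0]$. There is $Q\ge2q_0$ such that all $q\in[Q,N/Q]$ satisfy $M_q>\eta\sigma_q$, $M_{q/2}\le4M_q$ and
\begin{gather}
\IP\big[S_r\le M_r-\eta\sigma_r\text{ for all }r\in[q,e^\ell q]\big]\ge e^{-(3/16+\delta/2)\ell},\label{eq:block}\\
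\IP[S_q\le M_q-\eta\sigma_q]\le\tfrac12-\kappa,\qquad\IP[S_q\ge\tfrac12M_q,\ S_{q/2}\le4M_q]\ge\tfrac34.\label{eq:single}
\end{gather}
Indeed, otherwise one of these would fail along a sequence with $q\to\infty$ and $q/N\to0$. That contradicts \eqref{eq:CLT}, since $2^\gamma<4$.

Put $q_1=N/Q$ and define
\[
\rho(q)=\begin{cases}(M_q-\eta\sigma_q)^{1/q}&\colon Q\le q\le q_1\\ M_{q_1}^{1/q}\,100^{-1/q_1}&\colon q_1<q\le\infty.\end{cases}
\]
On the second event in \eqref{eq:single}, taken at $q_1$, log-convexity of $q\mapsto S_q$ gives
\[
S_q\ge S_{q_1}(S_{q_1}/S_{q_1/2})^{2(q-q_1)/q_1}\ge M_{q_1}64^{-q/q_1},\qquad q>q_1.
\]
So $\IP[\|X\|_q\le\rho(q)]\le1/4$ for $q\in(q_1,\infty]$. Together with \eqref{eq:single} this proves the first bound.

Conversely, suppose that $S_{q_1/2}\le M_{q_1/2}$ and $\|X\|_\infty\le400^{-2/q_1}$. Then for $q>q_1$,
\[
S_q\le S_{q_1/2}\|X\|_\infty^{q-q_1/2}\le4M_{q_1}400^{-q/q_1}\le\rho(q)^q .
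\]
Cover $[Q,q_1]$ by at most $1+\ell^{-1}\log N$ intervals as in \eqref{eq:block}. Intersect the corresponding events with $\{\|X\|_\infty\le400^{-2/q_1}\}$, whose probability is bounded below by Lemma~\ref{lem:high}. Lemma~\ref{lem:corr} gives the second bound.
\end{proof}

\section{Proof of Theorem \ref{thm:inf}}\label{sec:inf}

We are in case (U) or (J). The volume $V^n_{\infty,\beta}([1,\infty])$ is the probability that $\|X\|_q$ is at most its median for every $q\in[1,\infty]$. By \eqref{eq:CLT} the median of $S_q$ is $M_q+o(\sigma_q)$, uniformly on $[N^\eps,N^{1-\eps}]$. So Proposition~\ref{pro:key}(a) gives the upper bound $N^{-3/16+o(1)}$ for every $\beta$.

For the lower bound let $\beta\ne4$, fix $\delta>0$, and take $Q$ and $\rho$ from Proposition~\ref{pro:key}(b). The number $\rho(q)$ lies below the median of $\|X\|_q$. By Lemma~\ref{lem:corr} it remains to show that the constraints with $q\in[1,Q]$ hold simultaneously with probability bounded away from zero.

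By Lemma~\ref{lem:low} there is $K$ such that
\[
E=\big\{x\in[-1,1]^n\colon|S_q(x)-nm_q|\le Kn/\sqrt d\text{ for all }q\in[1,Q+2]\big\}
\]
has probability at least $3/4$. In particular the median of $S_q$ is at least $nm_q-Kn/\sqrt d$ for $q\le Q$. Let $\psi(x)=K'x(1-x^2)/\sqrt d$ with a constant $K'>0$. For $x\in E$ and $q\in[1,Q]$,
\[
S_q(\Phi x)\le S_q(x)-\frac{K'}{\sqrt d}\big(S_q(x)-S_{q+2}(x)\big)\le nm_q+\frac n{\sqrt d}\Big(K-\frac{K'}2(m_Q-m_{Q+2})\Big).
\]
If $K'$ is large, every point of $\Phi(E)$ therefore satisfies the constraints with $q\le Q$. Since $\cB\psi\le4K'^2$, Lemma~\ref{lem:transport} bounds $\IP[X\in\Phi(E)]$ from below by a constant. \qed

\section{Proof of Theorem \ref{thm:two}}\label{sec:two}

We are in case (H), where $N^{-3/16}=n^{-1/8}$. By polar decomposition, a uniform point of $\B2$ has eigenvalues $U^{1/d}X/\|X\|_2$, with $U$ uniform on $[0,1]$ and independent of $X$. Moreover, $X/\|X\|_2$ is independent of $\|X\|_2$. Define
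\[
h_x(q)=n\log\frac{\|x\|_q}{(nm_q)^{1/q}},\qquad g_x(q)=h_x(q)-h_x(2),\qquad\xi(x)=g_x'(2),\qquad W=-\frac nd\log U,
\]
with $h_x(\infty)=n\log\|x\|_\infty$. The variable $nW$ is exponential with mean in $[1/2,2]$. If $\med(q)$ denotes the median of $g_X(q)-W$, then
\begin{equation}\label{eq:V}
V^n_{2,\beta}(I)=\IP[g_X(q)-W\le\med(q)\text{ for all }q\in I].
\end{equation}
Because of the division by $\|X\|_2$ this is not a barrier event. We shall reach it from a barrier event by slightly deforming the spectrum.

Put $\lambda=\sqrt{\log n}$, $I_0=[7/4,9/4]$ and
\[
\cG=\{x\in\IR^n\colon\|x\|_\infty\le1+\delta_0/2,\ \Xi(x)\le C_0\lambda\}.
\]
By \eqref{eq:LR} and Lemma~\ref{lem:low} we can fix $C_0$ with $\IP[X\notin\cG]\le n^{-2}$. The functions $|x|^q\log^j|x|$ with $q\in I_0$ and $j\le3$ are bounded in $H^2$. Since $h_x(q)=\frac nq\log\big(1+L_x(|\cdot|^q)/(nm_q)\big)$, \eqref{eq:Xi} gives
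\begin{equation}\label{eq:C3}
\|h_x\|_{C^3(I_0)}\le C\,\Xi(x)\le C\lambda,\qquad x\in\cG.
\end{equation}

For $\tau=(\tau_1,\tau_2)\in\IR^2$ let
\[
P_\tau(x)=\tau_1(2x^2-1)+\tfrac{\tau_2}{15}(64x^4-58x^2+9).
\]
The coefficients are chosen so that, by $m_{q+2}/m_q=(q+1)/(q+4)$,
\[
D_\tau(q):=\frac1{m_q}\int|x|^qP_\tau\,\dd\mu=\tau_1\frac{q-2}{q+4}+\tau_2\frac{(q-2)^2}{(q+4)(q+6)},\qquad D_\tau(\infty):=\tau_1+\tau_2=P_\tau(1).
\]
Let $\Phi_\tau$ and $\Lambda_\tau$ be given by Lemma~\ref{lem:transport} for $\psi(x)=xP_\tau(x)/n$ on $[-2,2]$, continued by constants outside this interval.

\begin{lemma}\label{lem:tilt}
Uniformly in $x\in\cG$ and $|\tau|\le\lambda$ the following hold.
\begin{itemize}
\item[\rm(a)] $|\Lambda_\tau(x)|\le C|\tau|(\Xi(x)+|\tau|)$ and $|\Xi(\Phi_\tau x)-\Xi(x)|\le C|\tau|$.
\item[\rm(b)] $\|g_{\Phi_\tau x}-g_x+D_\tau\|_{C^1(I_0)}\le C\lambda^2/n$. In particular, $\xi(\Phi_\tau x)=\xi(x)-\tau_1/6+O(\lambda^2/n)$.
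\item[\rm(c)] If $\|x\|_\infty\le1$, then $\sup_{[1,\infty]}|g_{\Phi_\tau x}-g_x+D_\tau|\le o(1)|\tau|$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $\cB\psi\le C|\tau|^2$. For $k\in\{1,3,5\}$ and $p_j=\sum_ix_i^j=n\int x^j\dd\mu+O(\Xi(x))$,
\[
\cA x^k=2\beta np_{k+1}-\tfrac\beta2\sum_{j=0}^{k-1}p_jp_{k-1-j}-(1-\tfrac\beta2)kp_{k-1}.
\]
The terms of order $n^2$ cancel by the Catalan recursion for the moments of $\mu$. Hence $|\cA\psi|\le C|\tau|\,\Xi(x)$, which proves the first bound. The second is the Lipschitz property of $\Xi$.

For (b) and (c) put $c_i(u)=1-uP_\tau(x_i)/n$. Differentiating along the segment from $x$ to $\Phi_\tau x$ gives
\[
h_{\Phi_\tau x}(q)-h_x(q)=-\int_0^1\frac{\sum_i|x_i|^qP_\tau(x_i)\,c_i(u)^{q-1}}{\sum_i|x_i|^q\,c_i(u)^q}\,\dd u .
\]
Since $D_\tau(2)=0$, it suffices to compare the integrand with $D_\tau(q)$.

On $I_0$, replacing $c_i(u)$ by $1$ changes the integrand by $O(|\tau|^2/n)$ in $C^1$. By \eqref{eq:Xi}, replacing the sums by $n\int\cdot\,\dd\mu$ then changes it by $O(|\tau|\lambda/n)$ in $C^1$. This proves (b).

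The empirical measure of $x$ converges weakly to $\mu$, uniformly on $\cG$. This gives (c) on every bounded range of $q$. Now fix $v\in(0,1)$. At least $c(v)n$ coordinates satisfy $|x_i|c_i(u)\ge1-v/4$. So the coordinates with $|x_i|\le1-v$ contribute a fraction of at most $c(v)^{-1}\big(\frac{1-v/2}{1-v/4}\big)^q$ to the denominator. All other coordinates have $P_\tau(x_i)=P_\tau(1)+O(v|\tau|)$. For $q$ above a bound depending only on $v$, both the integrand and $D_\tau(q)$ are therefore $P_\tau(1)+O(v|\tau|)$. The case $q=\infty$ follows by taking limits.
\end{proof}

\begin{lemma}\label{lem:anti}
Let $k\ge1$, and let $E\subset\cG\cap\{\Xi\le k\}$ and $E^+$ be Borel sets with $\Phi_{(u,0)}(E)\subset E^+$ for all $u\in[0,1]$. For every interval $J$ of length $|J|\ge n^{-1/2}$,
\[
\IP[X\in E,\ \xi(X)\in J]\le C|J|e^{Ck}\,\IP[X\in E^+].
\]
\end{lemma}

\begin{proof}
Consider the images of $E\cap\{\xi\in J\}$ under $\Phi_{(u,0)}$, where $u\in[0,1]$ is an integer multiple of $12|J|$. There are at least $1/(12|J|)$ of them, and they are disjoint by Lemma~\ref{lem:tilt}(b). By Lemma~\ref{lem:tilt}(a), each has at least $e^{-Ck}$ times the probability of the original set.
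\end{proof}

The medians near $q=2$ can now be located with the precision we need.

\begin{lemma}\label{lem:median}
There is $\xi_0=\xi_0(n)$ with $|\xi_0|\le C$ such that
\[
|\med(2+s)-s\xi_0|\le C(s^2+1/n),\qquad|s|\le1/4.
\]
\end{lemma}

\begin{proof}
On $\cG$, the quantity $\xi/n$ is a fixed smooth function of the averages of $x_i^2$ and $x_i^2\log|x_i|$. So $\xi$ is $C\sqrt n$-Lipschitz there. Extend it to a symmetric function on $\IR^n$ with the same Lipschitz constant, and let $\xi_0$ be a median of the extension. Then $|\xi_0|\le C$ by \eqref{eq:C3} and Lemma~\ref{lem:low}. The Gaussian isoperimetric inequality gives
\begin{equation}\label{eq:iso}
\IP[X\in\cG,\ \pm(\xi-\xi_0)\ge v]\le\tfrac12-c\min\{v,1\},\qquad v>0.
\end{equation}
The claim is clear for $s=0$. For $s\ne0$ put
\[
v=|s|+\frac1{n|s|}\ge n^{-1/2},\qquad\zeta=\frac{g_X(2+s)-W}s,\qquad\Xi'=\Xi+nW.
\]
By \eqref{eq:C3}, $|\zeta-\xi|\le C_1v\,\Xi'$ on $\{X\in\cG\}$, with some $C_1\ge1$. For $K\ge1$, \eqref{eq:iso} then implies
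\[
\IP[\pm(\zeta-\xi_0)\ge(1+C_1K)v]\le\tfrac12-c\min\{v,1\}+n^{-2}+\Pi,
\]
where $\Pi=\IP[X\in\cG,\ \Xi'>K,\ |\xi-\xi_0|\le C_1v\,\Xi']$.

Clearly $\Pi\le\IP[\Xi'>K]\le Ce^{-cK}$. For a second bound, split according to $nW\in[j-1,j]$ and $\Xi\in[k-1,k]$ with integers $j,k\ge1$. By Lemma~\ref{lem:tilt}(a) we may apply Lemma~\ref{lem:anti} with $E^+=\{\Xi\ge k-C\}$. Since $W$ is independent of $X$, Lemma~\ref{lem:low} gives
\[
\Pi\le C\sum_{j+k>K}e^{-j/2}\,v(j+k)\,e^{Ck-ck^2}\le Cve^{-cK}.
\]
So $\Pi\le Ce^{-cK}\min\{v,1\}$. For a large constant $K$, both tail probabilities of $\zeta$ are less than $1/2$. Hence the median of $\zeta$, which is $\med(2+s)/s$, is within $Cv$ of $\xi_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Fix a small $\delta>0$ and take $\eps,\eta,Q,\kappa,\rho$ from Proposition~\ref{pro:key}. Below, $c$, $C$ and the numbered constants do not depend on $\delta$.

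We use one observation repeatedly. Let $q\in[N^\eps,N^{1-\eps}]$ and $S_q(x)\le2M_q$. If $x'$ arises from $x$ by multiplying each coordinate by a factor $1+O(\lambda/n)$, then
\begin{equation}\label{eq:stable}
|S_q(x')-S_q(x)|\le C\frac{q\lambda}n\,nq^{-3/2}\le C\lambda N^{-\eps/2}=o(1).
\end{equation}

\emph{Step 1: upper bounds.} Outside an event of probability $2n^{-2}$ we have $X\in\cG$ and $W\le4\lambda^2/n$. The rescaled eigenvalue vector $\tilde X=e^{-(h_X(2)+W)/n}X$ of the uniform point then differs from $X$ by a factor $1+O(\lambda/n)$. By \eqref{eq:CLT} and \eqref{eq:stable}, the median of $S_q(\tilde X)$ is $M_q+o(1)$, uniformly on $[N^\eps,N^{1-\eps}]$. By \eqref{eq:stable} again, the event in \eqref{eq:V} with $I=[2,\infty]$ forces $X\in\cP_{\eps,\eta}$, up to the exceptional event. Thus
\[
V^n_{2,\beta}([2,\infty])\le n^{-1/8+\delta}+2n^{-2}.
\]
For $I=[1,\infty]$ we also use the constraints at $q=2\pm n^{-1/2}$. By \eqref{eq:C3} and Lemma~\ref{lem:median} they force $|\xi(X)-\xi_0|\le C\lambda^2n^{-1/2}$. By \eqref{eq:stable}, Lemma~\ref{lem:anti} applies with $E=\cG\cap\cP_{\eps,\eta}$, $E^+=\cP_{\eps,2\eta}$ and $k=C_0\lambda$. It gives
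\[
V^n_{2,\beta}([1,\infty])\le C\lambda^2e^{C\lambda}n^{-5/8+\delta}+2n^{-2}=n^{-5/8+\delta+o(1)}.
\]

\emph{Step 2: a barrier event.} By Lemma~\ref{lem:low} there is $K=K(\delta)$ such that $\sup_{[1,Q]}|h_X|+W\le K$ with probability at least $1-\kappa/2$. Hence $\med\ge-2K$ on $[1,Q]$. For $q\ge Q$ let $\bar h(q)$ be the value of $h_x(q)$ when $\|x\|_q=\rho(q)$. Then
\[
\IP[g_X(q)-W\le\bar h(q)-K]\le\IP[\|X\|_q\le\rho(q)]+\kappa/2<1/2,
\]
so $\med\ge\bar h-K$ on $[Q,\infty]$. Put
\[
E=\{x\colon h_x\le K\text{ on }[1,Q],\ h_x\le\bar h\text{ on }[Q,\infty]\}.
\]
Every $x\in E$ satisfies $\|x\|_\infty\le1$ and $h_x\le\med+3K$ on $[1,\infty]$. By Lemma~\ref{lem:corr} and Proposition~\ref{pro:key}(b), $\IP[X\in E]\ge\frac12n^{-1/8-\delta}$.

\emph{Step 3: on most of $E$ the Euclidean norm is not too small.} Let $\hat X=e^{-h_X(2)/n}X$, which is independent of $h_X(2)$. On $[N^\eps,N^{1-\eps}]$ the number $\rho(q)^q$ lies below the median of $S_q$, which is $M_q+o(1)$. So \eqref{eq:stable} shows that $X\in E\cap\cG$ implies $\hat X\in\cP_{\eps,\eta}$. It also shows that
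\[
\IP[\hat X\in\cP_{\eps,\eta}]\le\IP[X\in\cP_{\eps,2\eta}]+n^{-2}\le2n^{-1/8+\delta}.
\]
By \eqref{eq:C3} and Lemma~\ref{lem:low} there is $C_2$ with $\IP[h_X(2)<-C_2\delta^{1/2}\lambda]\le n^{-3\delta}$. By independence, the set
\[
E'=E\cap\cG\cap\{x\colon h_x(2)\ge-C_2\delta^{1/2}\lambda\}
\]
satisfies
\[
\IP[X\in E']\ge\tfrac12n^{-1/8-\delta}-2n^{-1/8-2\delta}-n^{-2}\ge\tfrac14n^{-1/8-\delta}.
\]

\emph{Step 4: the shape of $g_x$ on $E'$.} Let $x\in E'$. Since $\lambda\to\infty$, we have $g_x\le C\delta^{1/2}\lambda$ on $I_0$ and $g_x\le\med+C\delta^{1/2}\lambda$ on $[1,\infty]$. Recall that $g_x(2)=0$. Taylor's formula at $q=2\pm\delta^{1/4}$ and \eqref{eq:C3} give $|\xi(x)|\le C\delta^{1/4}\lambda$. Consequently,
\[
\frac{g_x(2+s)-s\xi(x)}{s^2}=\int_0^1(1-u)g_x''(2+us)\,\dd u
\]
is at most $C\delta^{1/8}\lambda$ for $\delta^{1/8}\le|s|\le1/4$. By \eqref{eq:C3} it is $C\lambda$-Lipschitz in $s$, so such a bound holds for all $|s|\le1/4$. With $A=C_3\delta^{1/8}\lambda$ we conclude that
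\begin{equation}\label{eq:shape}
|\xi(x)-\xi_0|\le A,\qquad g_x(2+s)\le s\xi(x)+As^2\quad(|s|\le\tfrac14),\qquad g_x\le\med+A\ \text{ on }[1,\infty].
\end{equation}

\emph{Step 5: lower bounds.} We choose $\xi_1\in[\xi_0-A,\xi_0+A]$ and $E''\subset E'$ as follows.
\begin{itemize}
\item If $I=[2,\infty]$, let $\xi_1=\xi_0+A$ and $E''=E'$.
\item If $I=[1,\infty]$, let $E''=E'\cap\{|\xi-\xi_1|\le n^{-1/2}\}$. By the pigeonhole principle, $\xi_1$ can be chosen so that $\IP[X\in E'']\ge\IP[X\in E']/(\lambda\sqrt n)$.
\end{itemize}
In both cases $s(\xi(x)-\xi_1)\le|s|n^{-1/2}$ whenever $x\in E''$ and $2+s\in I\cap I_0$. Put
\[
\tau_1=6(\xi_1-\xi_0),\qquad\tau_2=C_4A,
\]
with a large constant $C_4$. For small $\delta$ we have $|\tau|\le\lambda$, so Lemma~\ref{lem:tilt} applies.

Let $x\in E''$. For $|s|\le1/4$ we have $D_\tau(2+s)\ge s(\xi_1-\xi_0)+(C_4/52-1)As^2$. If also $2+s\in I$, then Lemma~\ref{lem:tilt}(b), \eqref{eq:shape} and Lemma~\ref{lem:median} give
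\[
g_{\Phi_\tau x}(2+s)\le s\xi_0+2|s|n^{-1/2}-(C_4/52-2)As^2\le\med(2+s)+C_5/n .
\]
Here we used $2|s|n^{-1/2}\le s^2+1/n$ and $A\to\infty$. For $q\in[1,\infty]\setminus I_0$ we have $D_\tau(q)\ge(cC_4-6)A$. So Lemma~\ref{lem:tilt}(c) and \eqref{eq:shape} give
\[
g_{\Phi_\tau x}(q)\le\med(q)+(7-cC_4+o(1))A\le\med(q).
\]
Thus the event in \eqref{eq:V} occurs whenever $X\in\Phi_\tau(E'')$ and $W\ge C_5/n$. The condition on $W$ is independent of $X$ and has probability at least $e^{-2C_5}$. By Lemma~\ref{lem:tilt}(a), $|\Lambda_\tau|\le C\delta^{1/8}\log n$ on $E''$. Therefore
\[
V^n_{2,\beta}(I)\ge c\,n^{-C\delta^{1/8}}\,\IP[X\in E'']\ge
\begin{cases}n^{-1/8-C\delta^{1/8}}&\colon I=[2,\infty]\\ n^{-5/8-C\delta^{1/8}}&\colon I=[1,\infty].\end{cases}
\]
Since $\delta$ was arbitrarily small, this and Step 1 prove the theorem.
\end{proof}

\end{document}
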